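# Link Recommendation beyond the Seeds: Polynomially Many Links Nearly Match the Best $k$ under Linear Thresholds and Subcritical Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Online social networks recommend links between users of every kind, but the standard guarantees for augmenting influence require each new link to start at a seed. This paper allows an arbitrary set of candidate links. The objective is then no longer submodular, since a link may be worthless until several others are inserted.

We propose a randomized polynomial-time bicriteria algorithm, SBC. Consider the linear threshold model on $n$ nodes, with the incoming weights of each node, candidates included, summing to at most $1$. SBC returns $O(k^9\varepsilon^{-2}\log^2 n)$ links whose spread is, with high probability, at least $1-\varepsilon$ times that of the best $k$ links. The same holds under the independent cascade model when these sums are at most $\rho<1$, with $O(k^7\varepsilon^{-2}(1-\rho)^{-4}\log^2 n)$ links. Extra links are needed in both settings: under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm obtains a constant fraction of the optimum with $k\cdot\mathrm{polylog}(n)$ links.

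## 1 Introduction

How far a message travels in an online social network depends on who posts it and on who is connected to whom. Influence maximization [13] optimizes the first factor by choosing a set of seeds. A platform also has some control over the second, because it decides which connections to recommend.

Influence maximization with augmentation (IMA) [10] models this decision. The seed set $S$ is fixed, and $k$ candidate links are inserted to maximize its expected spread. Chen, Song and Tang [7] give a scalable $(1-1/\mathrm e-\varepsilon)$-approximation under the independent cascade (IC) model and name the linear threshold (LT) model as the next target. In this line of work every candidate starts at a seed. Under IC, such a link acts as an additional, unreliable seed, which makes the objective submodular.

Most recommendations, however, join two ordinary users. They help only when influence arrives at their tails, possibly through other new links. A good solution may consist of many interwoven routes, while each of its links is useless alone. Under LT the objective is in fact supermodular [14]. We show in Section 5.2 that, under a complexity hypothesis, no constant approximation can respect the budget. The natural question is therefore how many links an efficient algorithm needs in order to compete with the best $k$.

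We show that a number polynomial in $k$, $1/\varepsilon$ and $\log n$ suffices under LT, and under IC when incoming probabilities sum to at most a constant below $1$. For every two candidates $x$ and $y$, our algorithm keeps a shortlist of the most promising intermediate links. If the shortlist contains the links that the optimum uses between $x$ and $y$, we have found that part of the optimum. If it misses an important one, then many other links scored at least as well, and together their routes far outperform the missed route. This surplus pays for sending all influence through the two links $x$ and $y$.

**Contributions.** Let $\sigma(A,S)$ be the spread after inserting $A$. Let $\rho$ be the largest total incoming weight of a node, counting both existing and candidate edges.

1. We present SBC (**S**hortlist, **B**undle, **C**hain) for LT with $\rho\le1$ and for IC with $\rho<1$. With high probability, its output $B$ satisfies
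$$\sigma(A,S)\le\sigma(A\cap B,S)+\varepsilon\,\sigma(B,S)$$
simultaneously for all sets $A$ of at most $k$ candidates. Its size is $O(k^9\varepsilon^{-2}\log^2n)$ under LT and $O(k^7\varepsilon^{-2}(1-\rho)^{-4}\log^2n)$ under IC.
2. We show that, in either setting, an algorithm reaching a constant fraction of the optimum with $k\cdot n^{o(1)}$ links would give a subpolynomial approximation for Densest $k$-Subgraph.
3. For LT networks that are acyclic with all candidates inserted, we obtain a deterministic algorithm with $O(k^9/\varepsilon^2)$ links. Its guarantee applies to the *increase* in spread.

These results concern approximability. The exponents are large, and we make no claim of practical speed. The IC model without a bound on $\rho$ is not settled here.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops SBC. Section 5 proves its guarantee and the hardness result. Section 6 gives extensions, and Section 7 concludes.

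## 2 Related Work

### 2.1 Influence Maximization

Kempe, Kleinberg and Tardos [13] describe both diffusion models by random live edges and prove that spread is submodular in the seed set. Under LT, spread is a weighted sum over simple paths [11]. Borgs et al. [3] introduce reverse influence sampling. Seddighin [17] and Zhang [19] recently obtained nearly linear running time for every seed budget.

### 2.2 Diffusion-Aware Link Manipulation

For links leaving the seeds, D'Angelo, Severini and Velaj [10] prove submodularity under IC, and Corò, D'Angelo and Velaj [9] treat LT. Chen and Tang [8] consider uncertain seeds and optimize submodular bounds on a non-submodular objective. Chaoji et al. [5] allow links between ordinary users and recover submodularity by restricting the propagation paths.

The closest problem is that of Khalil, Dilkina and Song [14], who add arbitrary candidates under LT. They prove supermodularity and optimize a modular approximation whose quality depends on the instance. Castiglioni et al. [4] prove that edge addition under IC has no constant approximation unless $\mathrm P=\mathrm{NP}$. Bhaskara et al. [2] give bicriteria algorithms for the minimum connection probability in undirected graphs. There, every pair is a candidate, all edges have the same probability, and the guarantees lose factors depending on $k$. We know of no published algorithm that reaches a constant fraction of the optimal spread for arbitrary candidates using $\mathrm{poly}(k,\log n)$ links.

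Several of our tools are classical. We use the Harris [12] and van den Berg–Kesten [18] inequalities, and path inequalities of this kind also appear in [2]. We also use the decomposition of a random walk into its loop erasure and its loops [15]. Guessing intermediate points is the basis of recursive greedy algorithms [6]. Applied here, such a recursion multiplies the number of links at every level. The main new step is to show that one level suffices.

## 3 Preliminaries

| Notation | Description |
|---|---|
| $E_{\mathcal C}$, $k$ | The candidate links and the benchmark budget |
| $\rho$ | The largest incoming weight of a node in $E\cup E_{\mathcal C}$ |
| $Z$, $M$ | The set of gates, one per candidate, and its size |
| $\mu(\mathcal F)$ | The probability that some path in $\mathcal F$ is live |
| $\tau_X(x,y)$ | The probability that $x$ reaches $y$ using gates of $X$ |
| $\tau^k_X(x,y)$ | The same, using at most $k$ interior gates |

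### 3.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, and let $S\subseteq V$ be nonempty. Let $E_{\mathcal C}$ be any set of directed edges outside $E$. For $A\subseteq E_{\mathcal C}$, write $G(A)=(V,E\cup A)$. Each edge $\langle u,v\rangle\in E\cup E_{\mathcal C}$ has a rational weight $p_{u,v}\in[0,1]$. The *load* of the instance is
$$\rho=\max_{v\in V}\ \sum_{u:\langle u,v\rangle\in E\cup E_{\mathcal C}}p_{u,v}.$$

We use the live-edge form of both models [13].

- **LT.** Each node $v$ independently keeps at most one incoming edge live, choosing $\langle u,v\rangle$ with probability $p_{u,v}$. We assume $\rho\le1$, which says exactly that every $G(A)$ is a valid LT network.
- **IC.** Each edge is independently live with probability $p_{u,v}$. Unless stated otherwise we assume $\rho<1$, and we call such instances *subcritical*.

The spread $\sigma(A,S)$ is the expected number of nodes reachable from $S$ along live edges of $G(A)$.

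**Definition 3.1 (General IMA).** Given $G$, $S$, $E_{\mathcal C}$ and $k$, find a set attaining
$$\mathrm{OPT}_k=\max\{\sigma(A,S):A\subseteq E_{\mathcal C},\ |A|\le k\}.$$
A *bicriteria* algorithm may return more than $k$ links and is compared with $\mathrm{OPT}_k$.

### 3.2 Gates and Paths

Edges and candidates that enter a seed do not affect the spread, so we discard them. We then build a two-terminal network $H$.

1. Add a source $s$, with an edge of weight $1$ to each seed.
2. Replace each candidate $\langle u,v\rangle$ by a new node $z$, called a *gate*, with an edge $\langle u,z\rangle$ of weight $1$ and an edge $\langle z,v\rangle$ of weight $p_{u,v}$.
3. Add a sink $t$, with an edge of weight $1/n$ from each node of $V$.

In both models, $t$ keeps exactly one incoming edge live, chosen uniformly and independently. The other edges follow the model's rule. We identify the candidates with the set $Z$ of gates and put $M=|Z|\le n^2$. We assume $1\le k\le M$, since the problem is otherwise trivial.

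A *pair* is an ordered pair $(x,y)$ with $x\in Z\cup\{s\}$, $y\in Z\cup\{t\}$ and $x\ne y$. Paths are always simple, whereas walks may repeat nodes. We write $P[a,b]$ for a subpath and $w(P)$ for the product of the edge weights of $P$. A one-node path has weight $1$.

For $X\subseteq Z$, an *$X$-path* is a path whose interior gates all belong to $X$. For a family $\mathcal F$ of $x$–$y$ paths, let $\mu(\mathcal F)$ be the probability that at least one is live. Let $\tau_X(x,y)$ be this probability for all $X$-paths from $x$ to $y$. Let $\tau^k_X(x,y)$ be the probability for those with at most $k$ interior gates. Both are nondecreasing in $X$, and
$$\sigma(X,S)=n\,\tau_X(s,t),\qquad \tau_X(s,t)\ge 1/n. \tag{1}$$

Under LT, a path $P$ is live with probability $w(P)$, and following live edges backward from a node produces a single sequence. Hence paths with a common last node, none of which is a suffix of another, are live on disjoint events. Their weights therefore sum to at most $1$. In particular, for any family of $x$–$y$ paths under LT,
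$$\mu(\mathcal F)=\sum_{P\in\mathcal F}w(P). \tag{2}$$

### 3.3 Reverse Sampling

Fix the accuracy parameters
$$\zeta=\frac1{2(k+1)n},\qquad \xi=\frac{\zeta}{M}.$$
In a sampled live-edge graph, a backward shortest-path search from $y$ decides whether the event defining $\tau^k_X(x,y)$ occurs.

The routine $\mathsf{Est}(X,x,y)$ draws $\lceil2\xi^{-2}\ln(2\nu/\delta)\rceil$ fresh samples and returns the observed frequency plus $\xi/2$. Here $\nu$ is a polynomial bound on the number of calls, specified in Section 5.1. Hoeffding's inequality applies conditionally on all earlier calls. Thus, with probability at least $1-\delta$, every call satisfies
$$\tau^k_X(x,y)\le\mathsf{Est}(X,x,y)\le\tau^k_X(x,y)+\xi. \tag{3}$$

## 4 A Bicriteria Approximation Algorithm for General IMA

We first establish three inequalities about paths and then assemble the algorithm.

### 4.1 Splitting and Joining Paths

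For IC we use two standard facts about increasing events on independent edges. Harris's inequality [12] says that two such events occur together with probability at least the product of their probabilities. The BK inequality [18] says that several such events occur on pairwise disjoint sets of live edges with probability at most the product.

We apply both after conditioning on the edge chosen by $t$. In each application at most one factor depends on that choice, so averaging preserves the inequality.

**Lemma 4.1 (Splitting).** *Let $\mathcal F_i$ be a family of $x_{i-1}$–$x_i$ paths for $i=1,\dots,j$. If every path of $\mathcal F$ is a concatenation $P_1\cdots P_j$ with $P_i\in\mathcal F_i$, then $\mu(\mathcal F)\le\prod_i\mu(\mathcal F_i)$.*

*Proof.* Under LT, expand the product using (2). Under IC, the pieces of a path are edge-disjoint, so the BK inequality applies. ∎

**Lemma 4.2 (Joining).** *For every pair $(x,y)$, every $X\subseteq Z$ and every $z\in X\setminus\{x,y\}$,*
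$$\tau_X(x,z)\,\tau_X(z,y)\le\tau_X(x,y).$$

*Proof.* Take $X$-paths $P$ from $x$ to $z$ and $Q$ from $z$ to $y$. Let $c$ be the last node of $Q$ that lies on $P$, and put
$$R=P[x,c]\,Q[c,y],\qquad P'=P[c,z],\qquad Q'=Q[z,c]. \tag{4}$$
Then $R$ is an $X$-path from $x$ to $y$, and it is live whenever $P$ and $Q$ are. Under IC, Harris's inequality finishes the proof.

Under LT, the triple $(R,P',Q')$ determines $(P,Q)$, and
$$w(P)w(Q)=w(R)w(P')w(Q').$$
For fixed $R$ and $P'$, the possible paths $Q'$ run from $z$ to $c$, so their weights sum to at most $1$.

For fixed $R$, every possible $P'$ ends at $z$ and meets $R$ exactly in its first node. None of these paths is a suffix of another, so their weights also sum to at most $1$. Summing over $R$ and using (2) proves the claim. ∎

### 4.2 Bounding the Overlap of Routes

The algorithm will infer from many good intermediate gates that their routes are much better together than alone. This requires that the routes do not overlap too much. Define
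$$D=\begin{cases}2(k+1)&\text{under LT},\\ 2/(1-\rho)^2&\text{under IC}.\end{cases}$$

**Lemma 4.3 (Overlap).** *Let $(x,y)$ be a pair, let $X\subseteq Z$, and put $\tau=\tau_X(x,y)$. Then*
$$\sum_{z\in X\setminus\{x,y\}}\tau^k_X(x,z)\,\tau^k_X(z,y)\le D\,\tau\ln(\mathrm e/\tau),$$
*where the right side is $0$ if $\tau=0$.*

*Proof.* If $\tau=0$, the claim follows from Lemma 4.2. Assume $\tau>0$.

**The LT model.** The left side is the sum of $w(P)w(Q)$ over triples $(z,P,Q)$. Here $P$ and $Q$ are $X$-paths from $x$ to $z$ and from $z$ to $y$, each with at most $k$ interior gates. Define $c,R,P',Q'$ by (4), and divide the triples into three cases.

*Case 1: $Q$ visits $x$.* Split $Q$ at $x$. For each $z$, the choices of $P$ have total weight at most $1$, and the choices of $Q[x,y]$ have total weight at most $\tau$. If $Q[z,x]$ is live, then $z$ is among the first $k+1$ gates met by following live edges backward from $x$. Thus the choices of $z$ and $Q[z,x]$ together have total weight at most $k+1$. This case contributes at most $(k+1)\tau$.

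*Case 2: $Q$ avoids $x$, and $c=z$.* Now $R=PQ$, and $z$ is among the first $k+1$ interior gates of $R$. This case also contributes at most $(k+1)\tau$.

*Case 3: $Q$ avoids $x$, and $c\ne z$.* For an $x$–$y$ path $R$ and a node $c\neq x$ of $R$, define a *loop at $c$* to be a closed walk of positive length that

- visits $c$ only at its two ends, and
- avoids $x$ and all nodes that follow $c$ on $R$.

Let $r(R,c)$ be the total weight of these loops, and let $\lambda(R)=\sum_{c\in R\setminus\{x\}}r(R,c)$.

In the present case, $P'Q'$ is a loop at $c$. The triple is determined by $R$, $c$, this loop, and the position at which $P'$ ends. That position is one of the first $k+1$ gate visits after leaving $c$. Hence this case contributes at most
$$(k+1)\sum_R w(R)\lambda(R),$$
where $R$ ranges over the $X$-paths from $x$ to $y$.

To bound this sum, run a backward random walk from $y$. At a node $v$, it moves to an in-neighbor with probability equal to the edge weight, and dies with the remaining probability. It makes a fresh choice at every visit and stops on reaching $x$. This shows that the $x$–$y$ walks that visit $x$ only at their start have total weight at most $1$.

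Given $R$, insert a finite sequence of loops at each node $c\ne x$. The result is such a walk, and it determines both $R$ and the inserted loops. Indeed, the loops at $y$ form the part of the walk after its first visit to $y$, since all earlier loops avoid $y$. The preceding edge is the last edge of $R$. We remove that edge and everything after it, and repeat the argument at its tail. Consequently,
$$1\ge\sum_Rw(R)\prod_{c\in R\setminus\{x\}}\ \sum_{j\ge0}r(R,c)^j\ge\sum_Rw(R)\,\mathrm e^{\lambda(R)}.$$
The numbers $w(R)/\tau$ form a probability distribution. Jensen's inequality therefore gives $\sum_Rw(R)\lambda(R)\le\tau\ln(1/\tau)$.

The three cases sum to at most $(k+1)\tau\,(2+\ln(1/\tau))\le D\tau\ln(\mathrm e/\tau)$.

**The IC model.** Let $F$ be the event that some $X$-path from $x$ to $y$ is live. Let $W$ count the gates other than $y$ that have a live path to $y$. By Harris's inequality, the term for $z$ is at most the probability that $F$ occurs and $z$ reaches $y$. The left side is thus at most $\mathbb E[W\mathbf 1_F]$. If $\rho=0$ then $W=0$, so assume $\rho>0$.

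The node $y$ has exactly one live incoming edge, from some $v\in V$. Search backward from $v$ in $G(E_{\mathcal C})$, processing one discovered node at each step. Let $Y_i$ be the number of live edges entering the node processed at step $i$, and set $Y_i=0$ once the search has ended. Then $W\le\sum_iY_i$.

If $W\ge j$, then $Y_1+\dots+Y_j\ge j$. This is clear if the search has ended by step $j$. Otherwise, its first $j$ steps have discovered at least $j$ nodes besides $v$.

Given the past, $Y_i$ is a sum of independent Bernoulli variables of total mean at most $\rho$. The conditional expectation of $\rho^{-Y_i}$ is therefore at most $\mathrm e^{1-\rho}$. Markov's inequality and the bound $\ln\rho+1-\rho\le-(1-\rho)^2/2$ give
$$\Pr[W\ge j]\le(\rho\,\mathrm e^{1-\rho})^j\le\mathrm e^{-j/D}.$$
Hence
$$\mathbb E[W\mathbf 1_F]\le\sum_{j\ge1}\min\{\tau,\mathrm e^{-j/D}\}\le\int_0^\infty\min\{\tau,\mathrm e^{-u/D}\}\,du=D\tau\ln(\mathrm e/\tau).\qquad∎$$

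### 4.3 Putting It Together

Set
$$\Lambda=D\ln(\mathrm e/\zeta)+3,\qquad K=\left\lceil\frac{40(k+1)^3\Lambda}{\varepsilon}\right\rceil.$$
For each pair, SBC stores a set $L(x,y)$ of at most $K$ gates and an estimate $h(x,y)$ of what that set achieves. The *score* of a gate $z\notin\{x,y\}$ for this pair is $h(x,z)h(z,y)$. A *chain* is a sequence $s=x_0,x_1,\dots,x_j=t$, with $j\le k+1$, in which every $(x_{i-1},x_i)$ is a pair.

---

**Algorithm 1: SBC**

**Input:** $G,S,E_{\mathcal C},k,\varepsilon,\delta$. **Output:** a set $B\subseteq E_{\mathcal C}$.

1. For every pair, set $L(x,y)\gets\emptyset$ and $h(x,y)\gets\xi$.
2. *(Shortlist.)* Make passes over all pairs until an entire pass changes no value of $h$. For each pair $(x,y)$:
   - Let $T(x,y)$ be the $K$ gates of highest score in $Z\setminus\{x,y\}$, or all of them if there are fewer than $K$.
   - Compute $\hat\tau\gets\mathsf{Est}(T(x,y),x,y)$.
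   - If $\hat\tau>2h(x,y)$, set $h(x,y)\gets\hat\tau$ and $L(x,y)\gets T(x,y)$.
3. *(Bundle.)* For every pair, set
$$U(x,y)\gets L(x,y)\cup\bigcup_{z\in T(x,y)}\big(L(x,z)\cup\{z\}\cup L(z,y)\big),$$
$$g(x,y)\gets\max\Big\{h(x,y),\ \frac1\Lambda\sum_{z\in T(x,y)}h(x,z)h(z,y)\Big\}.$$
4. *(Chain.)* Find a chain $x_0,\dots,x_j$ maximizing $\prod_{i=1}^j g(x_{i-1},x_i)$. Call the maximum $\Gamma$.
5. Return $B=T(s,t)\cup\{x_1,\dots,x_{j-1}\}\cup\bigcup_{i=1}^jU(x_{i-1},x_i)$.

---

A shortlist $T(x,y)$ is evaluated on its own, without the sets that earned its gates their scores. Those sets enter only the bundles, and bundles are never nested. This keeps the output small.

## 5 Theoretical Analysis

### 5.1 Analysis of SBC

**Theorem 5.1.** *Consider LT with $\rho\le1$ or IC with $\rho<1$, and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 runs in time polynomial in the input length and $\log(1/\delta)$. Its output has size*
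$$|B|=\begin{cases}O\big(k^9\varepsilon^{-2}\log^2n\big)&\text{under LT},\\[2pt] O\big(k^7\varepsilon^{-2}(1-\rho)^{-4}\log^2n\big)&\text{under IC}.\end{cases}$$
*With probability at least $1-\delta$, every $A\subseteq E_{\mathcal C}$ with $|A|\le k$ satisfies*
$$\sigma(A,S)\le\sigma(A\cap B,S)+\varepsilon\,\sigma(B,S). \tag{5}$$
*In that event, $\sigma(B,S)\ge(1-\varepsilon)\,\mathrm{OPT}_k$.*

**Approximation Guarantee.** Assume that (3) holds for every call. From now on, $h$, $L$ and $T$ denote their final values. The last pass makes no update, so each $T(x,y)$ consists of the highest-scoring gates for the final $h$. Moreover, every pair satisfies
$$h(x,y)\le\tau^k_{L(x,y)}(x,y)+\xi,\qquad \tau^k_{T(x,y)}(x,y)\le2h(x,y). \tag{6}$$
The first inequality holds initially and after every update. The second follows from the stopping rule.

We begin by showing that $B$ achieves the value of the best chain, up to a factor of two.

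**Lemma 5.2.** $\Gamma\le2\,\tau_B(s,t)$.

*Proof.* Fix a pair, and write $U=U(x,y)$ and $\tau=\tau_U(x,y)$. We claim that $g(x,y)\le\tau+\zeta$.

By (6), $h(x,y)\le\tau+\zeta$. Also, $(a+\xi)(b+\xi)\le ab+3\xi$ for $a,b\in[0,1]$. Together with (6) and Lemma 4.3, this gives
$$\sum_{z\in T(x,y)}h(x,z)h(z,y)\le\sum_{z\in T(x,y)}\tau^k_U(x,z)\tau^k_U(z,y)+3M\xi\le D\tau\ln(\mathrm e/\tau)+3\zeta.$$
The function $u\ln(\mathrm e/u)$ is increasing on $[0,1]$, so $\tau\ln(\mathrm e/\tau)\le\max\{\tau,\zeta\}\ln(\mathrm e/\zeta)$. The sum is therefore at most $\Lambda(\tau+\zeta)$, which proves the claim.

The set $B$ contains the bundles and the interior gates of the chosen chain. Hence
$$\Gamma\le\prod_{i=1}^j\big(\tau_B(x_{i-1},x_i)+\zeta\big)\le\prod_{i=1}^j\tau_B(x_{i-1},x_i)+(1+\zeta)^{k+1}-1.$$
Repeated use of Lemma 4.2 with $x=s$ bounds the last product by $\tau_B(s,t)$. Finally, by (1),
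$$(1+\zeta)^{k+1}-1\le2(k+1)\zeta=1/n\le\tau_B(s,t).\qquad∎$$

Now fix any $A$ with $|A|\le k$. A *segment* of a path is a subpath, possibly the whole path, whose ends form a pair. For a pair $(x,y)$, call an $A$-path from $x$ to $y$

- *listed* if all its interior gates lie in $T(x,y)$;
- *critical* if it is not listed, but each of its proper segments is listed.

Each segment is judged against the shortlist of its own ends. Every unlisted path contains a critical segment, namely a shortest unlisted one. Let $\mathcal L(x,y)$ and $\mathcal K(x,y)$ denote the families of listed and critical paths, and put $\beta=4k\Lambda/K$.

**Lemma 5.3.** *Every pair satisfies*
$$\mu(\mathcal L(x,y))\le2h(x,y)\le2g(x,y),\qquad\mu(\mathcal K(x,y))\le\beta\,g(x,y).$$

*Proof.* A listed path is a $T(x,y)$-path with at most $k$ interior gates. The first claim thus follows from (6).

A critical path has an interior gate $z\in A\setminus T(x,y)$. If no such path exists, the second claim is trivial. Otherwise $|T(x,y)|=K$, and the score of any such $z$ is at most the average score in $T(x,y)$. Therefore
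$$h(x,z)h(z,y)\le\Lambda\,g(x,y)/K.$$
Both halves of a critical path through $z$ are listed. By Lemma 4.1 and the first claim, the probability that some such path is live is at most $4h(x,z)h(z,y)$. A union bound over at most $k$ choices of $z$ completes the proof. ∎

*Proof of the guarantee in Theorem 5.1.* A listed $s$–$t$ path is an $(A\cap B)$-path, because $T(s,t)\subseteq B$. Let $\mathcal N$ be the family of unlisted $A$-paths from $s$ to $t$. Then
$$\tau_A(s,t)\le\tau_{A\cap B}(s,t)+\mu(\mathcal N). \tag{7}$$

For each $P\in\mathcal N$, choose an inclusion-maximal family of pairwise edge-disjoint critical segments. Its size $r$ is at least $1$. Cut $P$ at the ends of these segments. At most $r+1$ other pieces remain. By maximality, none of them contains a critical segment, so all of them are listed.

The *pattern* of $P$ is the ordered list of the end pairs of its $r$ chosen segments. Each segment starts in $A\cup\{s\}$ and ends in $A\cup\{t\}$. There are thus at most $(k+1)^{2r}$ patterns with $r$ segments.

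A pattern determines all the cut points, and also which pieces are the chosen critical ones. The interior cut points are distinct gates of $A$, so together with $s$ and $t$ they form a chain. The product of $g$ along that chain is at most $\Gamma$. By Lemmas 4.1 and 5.3, the probability that some path with a given pattern is live is at most $\beta^r2^{r+1}\Gamma$.

The choice of $K$ ensures that $2\beta(k+1)^2\le\varepsilon/5$. Summing over all patterns and applying Lemma 5.2, we obtain
$$\mu(\mathcal N)\le2\Gamma\sum_{r\ge1}\big(2\beta(k+1)^2\big)^r\le2\Gamma\cdot\frac{\varepsilon}{4}\le\varepsilon\,\tau_B(s,t).$$
Substituting this into (7) and multiplying by $n$ proves (5). The event (3) does not depend on $A$, so (5) holds for all $A$ at once.

For an optimal $A$, monotonicity gives $\mathrm{OPT}_k\le(1+\varepsilon)\sigma(B,S)$, which implies the last assertion. ∎

**Number of Links.** Each bundle has at most $2K^2+2K$ gates, and the chain uses at most $k+1$ bundles. Thus $|B|=O(kK^2)$. Since $k\le n^2$, we have $\Lambda=O(D\log n)$, and so
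$$|B|=O(k^7D^2\varepsilon^{-2}\log^2n).$$
Substituting the two values of $D$ gives the stated bounds.

**Time Complexity.** There are at most $(M+1)^2$ pairs. Each value $h(x,y)$ starts at $\xi$, never exceeds $2$, and more than doubles when it changes. Every pass except the last makes a change. Whatever the samples are, the number of calls to $\mathsf{Est}$ is therefore at most
$$\nu=(M+1)^2\big(1+(M+1)^2\log_2(2/\xi)\big).$$
Each call takes polynomial time because $1/\xi=O(n^5)$. The best chain is found by dynamic programming over its last node and its length. This completes the proof of Theorem 5.1.

**Remark.** Inequality (5) also gives a dichotomy. Either $\sigma(B,S)\ge\mathrm{OPT}_k/\sqrt\varepsilon$, or $B$ contains a set of at most $k$ links with spread at least $(1-\sqrt\varepsilon)\mathrm{OPT}_k$.

### 5.2 Necessity of Extra Links

Densest $\kappa$-Subgraph asks for $\kappa$ vertices of an $N$-vertex graph that span as many edges as possible. The best known approximation factor is $O(N^{1/4+\gamma})$ for any constant $\gamma>0$ [1].

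**Theorem 5.4.** *Let $1\le b(n)\le n^{o(1)}$, and fix either model. Suppose a polynomial-time algorithm returns at most $b(n)k$ links with spread at least $\mathrm{OPT}_k/b(n)$ whenever $|S|=1$, $\rho\le1/2$ and $G(E_{\mathcal C})$ is acyclic. Then Densest $\kappa$-Subgraph has a polynomial-time $64\,b(n)^3$-approximation, where $n=16N^5+2N+2$.*

*Proof.* Take a graph on $\{1,\dots,N\}$ with optimum $m^*\ge1$, so that $\kappa\ge2$. Write $b=b(n)$ and $\theta=1/(2N)$. We may assume $N\ge16b$, since this fails for only finitely many $N$.

Create a seed $a$, nodes $u_i$ and $v_i$ for each vertex $i$, a hub $c$, and $16N^5$ leaves. The edges are as follows.

- The candidates are all $\langle a,u_i\rangle$ and all $\langle v_j,c\rangle$, each of weight $\theta$.
- For each ordered adjacent pair $(i,j)$, there is an edge $\langle u_i,v_j\rangle$ of weight $\theta$.
- The hub has an edge of weight $1/2$ to every leaf.

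The network is acyclic and has load $1/2$. Set $k=2\kappa$.

A set of links corresponds to index sets $I$ and $J$ for the two kinds of candidates. Let $m(I,J)$ count the adjacent pairs in $I\times J$. Under LT, the hub is activated with probability $\theta^3m(I,J)$.

Under IC, this is an upper bound. For a lower bound, consider the event that $a\to u_i\to v_j\to c$ is live and all other edges into $v_j$ and $c$ are blocked. These events are disjoint, and each has probability at least $\theta^3/4$. In both models, therefore,
$$\tfrac14N^2m(I,J)\le\sigma\le N^2m(I,J)+4N.$$

Taking $I=J$ to be a densest subgraph shows that $\mathrm{OPT}_k\ge N^2m^*/2$. The algorithm's output thus satisfies
$$m(I,J)\ge\frac{m^*}{2b}-\frac4N\ge\frac{m^*}{4b}.$$
So $I\cup J$ has at most $2b\kappa$ vertices and spans at least $m^*/(8b)$ edges.

If this set has fewer than $\kappa$ vertices, pad it. Otherwise, repeatedly delete a vertex of minimum degree until $\kappa$ remain. Such a deletion never lowers the fraction of vertex pairs that are adjacent. Hence at least a fraction $\kappa(\kappa-1)/(2b\kappa)^2\ge1/(8b^2)$ of the edges survives. ∎

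The Almost-Exponential Time Hypothesis states that 3SAT on $q$ variables has no $O(2^{q^{1-\gamma}})$-time algorithm for any constant $\gamma>0$. Under this hypothesis, Manurangsi [16, Theorem 1] proves the following for every constant $\gamma\in(0,1)$. No polynomial-time algorithm distinguishes graphs with a $\kappa$-clique from graphs in which every $\kappa$ vertices span at most $2^{-(\log N)^{1-\gamma}}\binom\kappa2$ edges.

Applying this result with $\gamma/2$ rules out $b(n)=2^{(\log n)^{1-\gamma}}$ in Theorem 5.4. Both reductions are deterministic, so randomized algorithms are excluded under the randomized form of the hypothesis. Moreover, lowering the exponent of $k$ in Theorem 5.1 to $1+o(1)$ would give a randomized $N^{o(1)}$-approximation for Densest $\kappa$-Subgraph.

## 6 Extensions

A guarantee on total spread says little when the seeds are already very influential. On acyclic networks we can instead approximate the increase $\Delta(A)=\sigma(A,S)-\sigma(\emptyset,S)$, however small it is.

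**Corollary 6.1.** *Under LT with $\rho\le1$ and $G(E_{\mathcal C})$ acyclic, a deterministic polynomial-time algorithm returns a set $B$ of $O(k^9/\varepsilon^2)$ links such that $\Delta(A)\le\Delta(A\cap B)+\varepsilon\Delta(B)$ whenever $|A|\le k$.*

*Proof.* Add to $H$ a second copy of $(V,E)$, writing $v'$ for the copy of $v$. Give the gate of $\langle u,v\rangle$ an additional edge to $v'$, of weight $p_{u,v}$. Attach $t$ to the copies instead of the original nodes.

Incoming weights still sum to at most $1$, so the LT proofs in Section 4 apply. The new $s$–$t$ paths correspond bijectively to the old ones that contain a gate: move to the copy after the last gate. Weights are preserved, so now $n\tau_X(s,t)=\Delta(X)$.

The network is acyclic, so $\tau^k_X$ can be computed exactly by dynamic programming. Only Case 2 of Lemma 4.3 occurs, and its bound becomes $(k+1)\tau$. Run SBC with exact values, $\xi=\zeta=0$ and $\Lambda=k+1$. The proof of Lemma 5.2 now gives $\Gamma\le\tau_B(s,t)$ without using (1), and the rest of the guarantee is unchanged.

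Every positive value of $h$ is at least the product of all positive edge weights. Each value therefore changes only polynomially often. ∎

The next corollary treats the objective of [14], in which each source starts a separate cascade.

**Corollary 6.2.** *Under LT with $\rho\le1$, let $f(A)=\sum_{a\in S}\sigma(A,\{a\})$. In time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$, one can find a set $B$ of $O(k^9\varepsilon^{-2}\log^2(n/\varepsilon))$ links such that $f(B)\ge(1-\varepsilon)\max_{|A|\le k}f(A)$ with probability at least $1-\delta$.*

*Proof.* Put $\eta=\varepsilon/n$, and multiply all weights of the original instance by $1-\eta$. Let $f'$ be the resulting objective. By (2), $\max\{1,(1-\varepsilon)f\}\le f'\le f$.

Add a new sole seed, with an edge of weight $\eta$ to each $a\in S$. Attach $\lceil1/\eta\rceil$ leaves to each original node by edges of weight $1$. The load is at most $1$, and the new spread is $1+cf'(A)$, where $c=\eta(\lceil1/\eta\rceil+1)\ge1$.

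For $|A|\le k$, Theorem 5.1 gives $1+cf'(B)\ge(1-\varepsilon)(1+cf'(A))$. Hence $f'(B)\ge(1-2\varepsilon)f'(A)$, and so $f(B)\ge(1-3\varepsilon)f(A)$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

Finally, IC with load exactly $1$ can be handled if the benchmark has a deadline. Let $\sigma_d(A,S)$ be the expected number of nodes activated within $d\ge1$ rounds.

**Corollary 6.3.** *Under IC with $\rho\le1$, one can find in polynomial time a set $B$ of $O(k^7d^4\varepsilon^{-6}\log^2n)$ links such that $\sigma(B,S)\ge(1-\varepsilon)\max_{|A|\le k}\sigma_d(A,S)$ with probability at least $1-\delta$. The deadline applies only to the benchmark.*

*Proof.* Multiply all weights by $1-\varepsilon/d$, and call the resulting spread $\sigma'$. This amounts to deleting each live edge independently with probability $\varepsilon/d$. A live path with at most $d$ edges survives with probability at least $1-\varepsilon$. Hence $(1-\varepsilon)\sigma_d\le\sigma'\le\sigma$. Apply Theorem 5.1 to $\sigma'$, and replace $\varepsilon$ by $\varepsilon/2$. ∎

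## 7 Conclusion

We have shown that arbitrary link recommendations admit a $(1-\varepsilon)$ guarantee with polynomially many links, under LT and under IC with load bounded below $1$. Between any two links, a shortlist either captures the optimum's routes or yields a bundle that far outperforms the critical routes it misses.

Two questions remain. The first is the smallest achievable exponent of $k$. The second is whether polynomially many links suffice under IC with unrestricted load.

The stronger guarantee (5) cannot hold with few links in that setting. Let a seed have $N$ candidates whose heads all point to one hub with $2N$ leaves, and give every edge weight $1$. Any single candidate activates the hub, so (5) with $\varepsilon=1/2$ forces $B$ to contain all $N$ of them. An algorithm for that case would have to exploit the interchangeability of links.
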